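# RATE EXPONENTS FOR DOUBLY REGULARIZED SUPPORT VECTOR MACHINES ON GROUPED GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* The doubly regularized support vector machine (DrSVM) of Wang, Zhu and Zou (2006) adds an $L_2$-norm penalty to the $L_1$-norm SVM, so that correlated variables receive similar coefficients. We determine how much this grouping effect can improve the worst-case rate of the excess classification error. The classes are Gaussian, and the relevant variables form a bounded number of equicorrelated groups of arbitrary sizes. The dimension is at least the sample size $n$ and at most polynomial in it, and nonzero tuning parameters range over $[e^{-n},e^n]$. In this setting the optimally tuned DrSVM has rate $n^{-1/2}$ up to logarithms, the same as the $L_1$-norm SVM. Replacing the $L_2$-norm by a fixed $L_q$-norm, $q\ge1$, improves the exponent if and only if $1<q<3/2$, and the exponent is then $(4-2q)/(5-2q)$. The best rate for any mixture of up to $n^{1/4}$ such penalties is exactly $(\log n/n)^{2/3}$. Two penalties attain it, and they also select exactly the relevant variables. The lower bounds hold for every continuous loss function of the margin.

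*Key words and phrases:* Bridge penalty, elastic net, grouping effect, lower bound, $p\gg n$, SVM.

## 1. Introduction

A linear support vector machine (SVM) is fitted by minimizing a loss plus a penalty. For training data $(x_1,y_1),\ldots,(x_n,y_n)$, with $x_i\in\mathbb R^p$ and $y_i\in\{1,-1\}$, many of its variants have the form

$$\min_{\beta_0,\beta}\ \frac1n\sum_{i=1}^n\phi\big(y_i(\beta_0+x_i^{\mathsf T}\beta)\big)+P_\lambda(\beta),\qquad P_\lambda(\beta)=\sum_{t=1}^M\frac{\lambda_t}{q_t}\|\beta\|_{q_t}^{q_t},\tag{1}$$

where $q_t\ge1$ and $\phi(s)=(1-s)_+$ is the hinge loss. Taking $M=1$ and $q_1=1$ gives the $L_1$-norm SVM. Taking $(q_1,q_2)=(1,2)$, the elastic-net penalty of Zou and Hastie (2005), gives the DrSVM.

Wang, Zhu and Zou (2006) proved that the DrSVM has a *grouping effect*: the fitted coefficients of two highly correlated variables are close. In their simulations with one group of equicorrelated variables, its test error is almost the Bayes error. In this paper we ask whether that advantage survives when the groups have different sizes, and how much could be gained from other exponents, further penalties or another loss.

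### 1.1. The grouped Gaussian model

We extend their simulation model to several groups. Fix $\rho\in(0,1)$ and $m\ge2$. Each class has $n/2$ training points, and the $x_i\sim N(y_i\mu,\Sigma)$ are independent. Thus the vectors $z_i=y_ix_i$ are i.i.d. $N(\mu,\Sigma)$. The class $\mathcal G$ consists of the models with the following properties.

1. The relevant variables form between one and $m$ disjoint nonempty groups, of any sizes. On each group $\mu_j$ is a constant in $[1/2,2]$. The remaining *noise variables* have $\mu_j=0$.
2. All variances are 1. Two variables in the same group have correlation $\rho$, and all other correlations are 0.

The Bayes rule is $\operatorname{sign}(x^{\mathsf T}\beta^*)$, where $\beta^*=\Sigma^{-1}\mu$. On a group of size $k$ we have $\beta_j^*=\mu_j/\{1+(k-1)\rho\}$, so the true coefficients are exactly grouped. We write $\mathcal R(\beta_0,\beta)$ for the *excess error*: the test error of $\operatorname{sign}(\beta_0+x^{\mathsf T}\beta)$, with equal class probabilities, minus the Bayes error.

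All our lower bounds use one family of examples. In the model $\mathcal M_k$, variable 1 is a group by itself, variables $2,\ldots,k+1$ form a second group, and $\mu_1=\cdots=\mu_{k+1}=1$.

### 1.2. The rates

Suppose that $n\le p\le n^{O(1)}$. Table 1 summarizes the results. The lower bounds hold with probability tending to one, for any continuous loss, and simultaneously for all nonzero $\lambda$ with entries in $\{0\}\cup[e^{-n},e^n]$. They therefore cover cross-validation and oracle tuning over this range. The upper bounds hold in probability, for the hinge loss and tuning parameters that do not depend on the groups.

Table 1. Order of the worst-case excess error of (1) over $\mathcal G$.

| Exponents | Lower bound | Upper bound |
|---|---|---|
| $(1,q)$ with $q\ge3/2$, including the DrSVM | $n^{-1/2}$ | $(\log n/n)^{1/2}$, with $\lambda_2=0$ |
| $(1,q)$ with fixed $1<q<3/2$ | $n^{-\frac{4-2q}{5-2q}}$ | $(\log n/n)^{\frac{4-2q}{5-2q}}\log n$ |
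| Best choice of $M\le n^{1/4}$ exponents, which may depend on $n$ and $p$ | $(\log n/n)^{2/3}$ | $(\log n/n)^{2/3}$, with $M=2$ |

Before giving proofs, we explain the exponents heuristically. In $\mathcal M_k$, the second penalty shrinks the isolated coefficient relative to the large group, at a cost of order $\lambda_2^2$. Coefficients in the large group are of order $1/k$, where the penalty has curvature about $\lambda_2k^{2-q}$. Unless this curvature is large, the fit pays the variance $k/n$ of $k$ free parameters. For $q=2$, large curvature forces large bias. For $q$ near 1, the penalty can be strongly curved at small coefficients and nearly linear at large ones.

For least squares, lower bounds of order $n^{-1/2}$ were obtained for the lasso by Foygel and Srebro (2011) and Dalalyan, Hebiri and Lederer (2017). The closest lower bound to ours is that of Zhang, Wainwright and Jordan (2017), which covers all convex separable penalties. It uses a fixed design whose restricted eigenvalue tends to zero, and it is the same for every exponent. Here the eigenvalues of $\Sigma$ are at least $1-\rho$, the loss is arbitrary, and the rate depends on $q$.

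The $L_q$-norm penalty goes back to Frank and Friedman (1993), and was used for the SVM by Liu, Zhang, Park and Ahn (2007). The closest upper bounds are those of Koltchinskii (2009a, 2009b), who studied exponents $1+O(1/\log p)$ and the entropy penalty for smooth losses. Our treatment of the bias follows his idea of alignment between the gradient of the penalty and the design. The oracle inequality in Koltchinskii (2009b) charges for the dimension of a subspace that approximates the relevant variables, so its terms do not fall below $n^{-1/2}$ for a group of $\sqrt n$ variables with fixed correlation.

Section 2 proves the lower bounds, Section 3 proves the upper bounds, and Section 4 discusses what remains open.

Throughout, $c$ and $C$ denote positive constants that depend only on $\rho$ and $m$, unless stated otherwise. Let $\langle u,v\rangle_\Sigma=u^{\mathsf T}\Sigma v$ and $D=\|\beta^*\|_\Sigma$. On $\mathcal G$, both $D$ and $\|\beta^*\|_1$ lie in $[c,C]$. For every vector $\delta$ and group $G$,

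$$\|\delta\|_2\le C\|\delta\|_\Sigma,\qquad \Big|\sum_{j\in G}\delta_j\Big|\le C\|\delta\|_\Sigma,\qquad \|\delta\|_\Sigma\le\|\delta\|_1.\tag{2}$$

## 2. Limits of the Grouping Effect

In this section $\phi:\mathbb R\to\mathbb R$ is any continuous function. Let $q_*$ be the smallest of the exponents $q_t$ that exceed 1, with $q_*=2$ if there is none. Define

$$\psi=\min\Big\{\frac kn,\ \frac1k,\ \max\Big(k^{2q_*-4},\frac{\log^2k}{k^2}\Big)\Big\}.$$

**Theorem 1.** *Consider $\mathcal M_k$ with $C\le k\le n$ and $p\ge k+1$, and let $\Lambda\ge e$. With probability at least*

$$1-(Cn^2p\log\Lambda)^Me^{-k/100},$$

*every global minimizer of (1), for every nonzero $\lambda\in(\{0\}\cup[1/\Lambda,\Lambda])^M$, has excess error at least $c\psi$. The constants depend only on $\rho$.*

The idea is to construct exponentially many reflections of the data that change their distribution only slightly. We then show that the fit can be accurate on at most one of the reflected data sets.

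**Proof.** Let $\varepsilon=c_1\sqrt\psi$, where $c_1\le1/10$ is a sufficiently small constant. The constants $C$ in Steps 1–3 do not depend on $c_1$. We have $\beta_1^*=1$, and on the large group $\beta_j^*=a$, where $1/k\le a\le1/(\rho k)$.

*Step 1: accurate rules lie in a few cones.* Let $\vartheta$ be the $\Sigma$-angle between $\beta\neq0$ and $\beta^*$. The test error is

$$\tfrac12\Phi\big(-D\cos\vartheta-\beta_0/\|\beta\|_\Sigma\big)+\tfrac12\Phi\big(-D\cos\vartheta+\beta_0/\|\beta\|_\Sigma\big).$$

If $\cos\vartheta\le0$, or if $\beta=0$, the error is at least $1/2$. Otherwise it is smallest at $\beta_0=0$, so that $\mathcal R\ge\Phi(-D\cos\vartheta)-\Phi(-D)\ge c\sin^2\vartheta$. Hence, if $\mathcal R<c\varepsilon^2$ for a suitable $c$, a positive multiple of $\beta$ satisfies

$$\|\beta-\beta^*\|_\Sigma\le\varepsilon/10.\tag{3}$$

By (2) and (3), at most $C\varepsilon^2k^2\le k/2000$ members of the large group have $|\beta_j-a|>a/4$. Fix an even $\ell$ with $k/2000\le k-\ell\le k/1000$. Then some set $S$ of $\ell$ members of that group satisfies

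$$|\beta_j-a|\le a/4,\qquad j\in S.\tag{4}$$

Let $\mathcal C_S$ consist of the positive multiples of vectors satisfying (3) and (4). There are at most $(1000e)^{k/1000}\le e^{k/120}$ choices of $S$. We fix one.

*Step 2: the reflections.* Define $w$ by $w_1=\omega$, $w_j=-(\omega-\varepsilon)/\ell$ for $j\in S$, and $w_j=0$ otherwise. Then

$$\mu^{\mathsf T}w=\varepsilon,\qquad \|w\|_\Sigma^2=\omega^2+(\omega-\varepsilon)^2\{\rho+(1-\rho)/\ell\}.$$

Choose $\omega\in[2^{-1/2},1]$ so that $\|w\|_\Sigma=1$.

Split $S$ into two halves. Consider the vectors $u$ supported on $S$, with entries $\pm\{(1-\rho)\ell\}^{-1/2}$, whose second half is the negative of the first. They satisfy

$$\Sigma u=(1-\rho)u,\qquad\|u\|_\Sigma=1,\qquad\langle u,w\rangle_\Sigma=0,\qquad\mu^{\mathsf T}u=0.$$

For fixed $u$, Hoeffding's inequality shows that a fraction at most $e^{-\ell/16}$ of these vectors $u'$ have $\langle u,u'\rangle_\Sigma>1/2$. Greedy selection gives a family $\mathcal U$ of at least $e^{\ell/16}$ of them with pairwise inner products at most $1/2$. For $u\in\mathcal U$, let

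$$T_u\beta=\beta-\langle w-u,\beta\rangle_\Sigma\,(w-u).$$

Since $\|w-u\|_\Sigma^2=2$, we have $T_u^2=I$ and $T_u^{\mathsf T}\Sigma T_u=\Sigma$.

*Step 3: two reflections decrease every penalty.* Put $\gamma=\varepsilon^2/(9p)$. We claim that, for distinct $u,u'\in\mathcal U$, every $\beta\in\mathcal C_S$ and every $q\in\{q_1,\ldots,q_M\}$,

$$\|T_{u'}T_u\beta\|_q^q\le(1-\gamma)\|\beta\|_q^q.\tag{5}$$

By homogeneity we may assume (3) and (4). Then both $s=\langle w-u,\beta\rangle_\Sigma$ and $s'=\langle w-u',\beta\rangle_\Sigma$ lie in $[0.85\varepsilon,1.15\varepsilon]$. Direct calculation gives

$$\tilde\beta:=T_{u'}T_u\beta=\beta-hw+su+(h-s)u',\qquad h=s'-s\langle u,u'\rangle_\Sigma\in[\varepsilon/4,3\varepsilon].$$

Only the coordinates in $\{1\}\cup S$ change, and

$$\tilde\beta_1=\beta_1-h\omega\ge\tfrac12,\qquad\sum_{j\in S}(\tilde\beta_j-\beta_j)=h(\omega-\varepsilon),\qquad\max_{j\in S}|\tilde\beta_j-\beta_j|\le\frac{C\varepsilon}{\sqrt k}\le\frac a4.$$

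Let $f(t)=t^q$, and let $\kappa$ be the maximum of $f''$ on $[a/2,3a/2]$. On $S$, both $(\tilde\beta_j-\beta_j)$ and $(\tilde\beta_j-a)$ have Euclidean norm at most $C\varepsilon$. Convexity and the Cauchy–Schwarz inequality give

$$\sum_{j\in S}\{f(\tilde\beta_j)-f(\beta_j)\}\le\sum_{j\in S}f'(\tilde\beta_j)(\tilde\beta_j-\beta_j)\le h(\omega-\varepsilon)f'(a)+C\kappa\varepsilon^2.\tag{6}$$

We next verify that

$$\varepsilon\kappa\le Cc_1\{f'(1/2)-f'(a)\}.\tag{7}$$

- If $q=1$, both sides vanish.
- If $1<q\le2$, put $x=1/(2a)\in[\rho k/2,k/2]$. We have $x^{q-1}-1\ge(q-1)\max(\log x,\,x^{q-1}/2)$, so
$$\frac{\kappa}{f'(1/2)-f'(a)}\le\frac{2(q-1)}{a(x^{q-1}-1)}\le C\min\Big(\frac k{\log k},\,k^{2-q}\Big)\le\frac C{\sqrt\psi}.$$
- If $q>2$, the same ratio is at most $4(q-1)(3a)^{q-2}\le4$, because $3a\le1/e$.

For small $c_1$, (7) shows that the right side of (6) is at most

$$h(\omega-\varepsilon)f'(\tilde\beta_1)\le(1-\varepsilon)h\omega f'(\tilde\beta_1)\le(1-\varepsilon)\{f(\beta_1)-f(\tilde\beta_1)\}.$$

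Therefore

$$\|\beta\|_q^q-\|\tilde\beta\|_q^q\ge\varepsilon\{f(\beta_1)-f(\tilde\beta_1)\}\ge\varepsilon f(\beta_1)\frac{h\omega}{\beta_1}\ge\frac{\varepsilon^2}9f(\beta_1).$$

By (3), $\beta_1$ is the largest entry of $\beta$ in absolute value. Thus $f(\beta_1)\ge\|\beta\|_q^q/p$, which proves (5).

*Step 4: the loss cancels.* Divide $\{0\}\cup[1/\Lambda,\Lambda]$ into $\{0\}$ and intervals whose endpoints have ratio at most $1+\gamma$. Since $\psi\ge n^{-2}$, this divides the tuning parameters into at most $(Cn^2p\log\Lambda)^M$ cells. Within a cell, $P_\lambda\le(1+\gamma)P_{\lambda'}$. Fix a cell other than $\{0\}$.

Let $Z$ be the matrix with rows $z_i^{\mathsf T}$. Let $\mathcal A$ be the set of matrices for which some $\lambda$ in the cell has a minimizer with $\beta\in\mathcal C_S$. This is a projection of a Borel set, so it is Lebesgue measurable. We claim that the events $\{ZT_u\in\mathcal A\}$, $u\in\mathcal U$, are disjoint.

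Suppose otherwise. Then for some $u\ne u'$ there are minimizers $(\beta_0,\beta)$ for $(ZT_u,\lambda)$ and $(\beta_0',\beta')$ for $(ZT_{u'},\lambda')$, with $\beta,\beta'\in\mathcal C_S$. Write $H(\beta_0,\beta)=n^{-1}\sum_i\phi(y_i\beta_0+z_i^{\mathsf T}\beta)$. Optimality and $T_u^2=T_{u'}^2=I$ give

$$H(\beta_0,T_u\beta)+P_\lambda(\beta)\le H(\beta_0',T_{u'}\beta')+P_\lambda(T_uT_{u'}\beta'),$$

$$H(\beta_0',T_{u'}\beta')+P_{\lambda'}(\beta')\le H(\beta_0,T_u\beta)+P_{\lambda'}(T_{u'}T_u\beta).$$

Adding these and using (5), we obtain

$$P_\lambda(\beta)+P_{\lambda'}(\beta')\le(1-\gamma^2)\{P_\lambda(\beta)+P_{\lambda'}(\beta')\}.$$

This is impossible, because the left side is positive.

*Step 5: change of measure.* Let $Q$ be the law under which the $z_i$ are i.i.d. $N(\mu-\varepsilon\Sigma w,\Sigma)$. Since $(w-u)^{\mathsf T}(\mu-\varepsilon\Sigma w)=0$, each map $Z\mapsto ZT_u$ preserves $Q$. By Step 4, $Q(\mathcal A)\le e^{-\ell/16}$.

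The likelihood ratio of the true law to $Q$ has second moment $e^{n\varepsilon^2}$ under $Q$. Hence

$$\Pr(Z\in\mathcal A)\le e^{n\varepsilon^2/2}Q(\mathcal A)^{1/2}\le e^{k/200-\ell/32}.$$

Finally, $k/120+k/200-\ell/32\le-k/100$. Summing over the sets $S$ and the cells completes the proof. $\square$

The three lower bounds in Table 1 follow by taking $\Lambda=e^n$ and, respectively,

$$k=\lceil n^{1/2}\rceil,\qquad k=\lceil n^{1/(5-2q)}\rceil,\qquad k=\lceil(n\log^2n)^{1/3}\rceil.$$

For the DrSVM, Theorem 1 gives excess error at least $ck/n$ whenever $C\log(np)\le k\le\sqrt n$. This is the order one pays for fitting $k$ unrelated coefficients. The same bound holds for the Huberized hinge loss suggested by Wang, Zhu and Zou (2006).

The use of rotations to prove lower bounds appears in Ng (2004) and, more recently, Ghosh, Yu, Warmuth and Bartlett (2026). Those arguments concern rotation invariant algorithms. The estimator (1) is generally not invariant, and (5) takes the place of invariance. Step 5 is a standard packing argument.

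## 3. Attaining the Lower Bounds

We now take the hinge loss and $(q_1,q_2)=(1,q)$. Throughout this section, $n\to\infty$, $p\ge n$ and $\log^7p=o(n)$. We write

$$\nu=\sqrt{\log p/n}.$$

All probability statements are uniform over $\mathcal G$ and apply to every minimizer.

**Theorem 2.** *Fix $1<q<3/2$, and let $\lambda_1=\lambda_2=\nu^{(4-2q)/(5-2q)}$. Then*

$$\mathcal R(\hat\beta_0,\hat\beta)=O_P\Big\{\Big(\frac{\log p}n\Big)^{\frac{4-2q}{5-2q}}\log n\Big\}.$$

**Theorem 3.** *Let $N=2\lceil\log p\rceil$, $q=N/(N-1)$ and $\lambda_1=\lambda_2=\nu^{2/3}$. Then*

$$\mathcal R(\hat\beta_0,\hat\beta)=O_P\{(\log p/n)^{2/3}\}.$$

*With probability tending to one, the selected variables are exactly the relevant ones.*

### 3.1. The hinge risk

For $b=(\beta_0,\beta)$, put $\|b\|^2=\beta_0^2+\|\beta\|_\Sigma^2$. Let $L_n(b)$ be the average hinge loss, $L=EL_n$, and $F=L_n+P_\lambda$. The first lemma is a standard calculation; compare Koo, Lee, Kim and Park (2008).

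**Lemma 1.** *The risk $L$ is minimized at $b^\circ=(0,\beta^\circ)$, where $\beta^\circ=t^\circ\beta^*$ and $t^\circ\in[c,C]$. For all $d$,*

$$L(b^\circ+d)-L(b^\circ)\ge c\min(\|d\|^2,1),\qquad\mathcal R(b^\circ+d)\le C\|d\|^2.\tag{8}$$

**Proof.** Decompose $\beta$ along $\beta^*$ and its $\Sigma$-orthogonal complement. The margin is then distributed as $Y\beta_0+s(D+g_1)+tg_2$. Here $s=\langle\beta,\beta^*\rangle_\Sigma/D$, $t$ is the norm of the orthogonal part, $Y$ is a random sign, and $g_1,g_2$ are standard normal, all three independent.

As a function of $(\beta_0,s,t)\in\mathbb R^3$, $L$ is convex, coercive, and even in $\beta_0$ and in $t$. Its $s$-derivative at the origin is $-D$. It is therefore minimized at some $(0,s^\circ,0)$ with $s^\circ>0$. It is smooth near this point, and its Hessian there is $\operatorname{diag}\{1,(s^\circ)^{-2},1\}$ times the density of the margin at 1. Positive definiteness and convexity give the first inequality.

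The test error is bounded, and is smooth and minimal at the same point. This gives the second inequality. The constants are uniform because these functions depend on the model only through $D\in[c,C]$, and do so smoothly. $\square$

For a set $K$ of displacements $d=(d_0,\delta)$, define

$$\Xi(K)=\sup_{d\in K}\big|(L_n-L)(b^\circ+d)-(L_n-L)(b^\circ)\big|.$$

We use two classical facts (Ledoux and Talagrand (1991)). The *contraction inequality* says that $E\sup_t|\sum_i\sigma_ih_i(t_i)|\le2E\sup_t|\sum_i\sigma_it_i|$, for independent random signs $\sigma_i$ and 1-Lipschitz functions $h_i$ vanishing at 0. *Gaussian concentration* says that a 1-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

Symmetrization and contraction bound $E\Xi(K)$ by $4E\sup_K|n^{-1}\sum_i\sigma_i(y_id_0+z_i^{\mathsf T}\delta)|$. Since $|\mu^{\mathsf T}\delta|\le D\|\delta\|_\Sigma$, this gives

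$$E\,\Xi(K)\le\frac C{\sqrt n}\Big\{\sup_K\|d\|+E\sup_K|g^{\mathsf T}\delta|\Big\},\qquad g\sim N(0,\Sigma).\tag{9}$$

The next lemma is the usual slow-rate bound. With $\lambda_2=0$ and (8), it gives the first upper bound in Table 1.

**Lemma 2.** *Suppose $q\le2$, $\lambda_2\le\lambda_1\to0$ and $\lambda_1\ge C\nu$. With probability tending to one, $\|\hat\beta\|_1\le C$ and $\|\hat b-b^\circ\|^2\le C\lambda_1$.*

**Proof.** We have $P_\lambda(\beta^\circ)\le C_0\lambda_1$ for a constant $C_0$. Let

$$K=\{d:\ |d_0|\le1,\ \|\beta^\circ+\delta\|_1\le C_0+2\}.$$

By (9), $E\Xi(K)\le C\nu$. Also, $\Xi(K)$ is a $Cn^{-1/2}$-Lipschitz function of the vectors $\Sigma^{-1/2}(z_i-\mu)$. Hence $\Xi(K)\le\lambda_1$ with probability tending to one.

On this event, any $d\in K$ with $F(b^\circ+d)\le F(b^\circ)$ satisfies

$$c\min(\|d\|^2,1)+\lambda_1\|\beta^\circ+\delta\|_1\le(C_0+1)\lambda_1.$$

Such a $d$ obeys the asserted bounds and lies in the interior of $K$. By convexity, the whole set $\{d:F(b^\circ+d)\le F(b^\circ)\}$ lies in $K$. $\square$

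### 3.2. Selection and grouping

The following grouping inequality becomes stronger as the coefficients become smaller. Its proof uses the primal-dual witness idea (Wainwright (2009)) and a version of leaving out one predictor (El Karoui, Bean, Bickel, Lim and Yu (2013)).

**Lemma 3.** *Suppose $1<q\le2$, $\lambda_2>0$ and $\lambda_1\ge3\nu$. With probability tending to one, no noise variable is selected and, for every group $G$ and all $j,l\in G$,*

$$|\hat\beta_j-\hat\beta_l|\le\frac{4\nu}{(q-1)\lambda_2}B_G^{2-q},\qquad B_G=\max_{j\in G}|\hat\beta_j|.\tag{10}$$

**Proof.** Strict convexity of the penalty makes $\hat\beta$ unique. First solve the problem with all noise coefficients fixed at 0. Its optimality conditions supply hinge multipliers $\alpha_i\in[0,1]$, which we choose as measurable functions of the relevant variables. With probability tending to one, $|n^{-1}\sum_i\alpha_iz_{ij}|\le3\nu$ for all noise variables $j$. The restricted solution then satisfies the optimality conditions of the full problem.

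Next fix distinct $j,l\in G$, and solve the problem under the constraint $\beta_j=\beta_l$. This problem involves only the sums $z_{ij}+z_{il}$ and the other coordinates, which are independent of the differences $z_{ij}-z_{il}$. Choose a solution $\tilde b$ and multipliers $\tilde\alpha_i$ as functions of the former. By the constrained optimality conditions, $F$ has a subgradient at $\tilde b$ with entries $-\theta$ at $j$, $\theta$ at $l$, and 0 elsewhere, where

$$\theta=\frac1{2n}\sum_i\tilde\alpha_i(z_{ij}-z_{il}).$$

Given $\tilde\alpha$, the variable $\theta$ is centered normal with variance at most $1/(2n)$. So $|\theta|\le2\nu$ for all pairs, with probability tending to one.

Let $f(t)=|t|^q/q$ and $t=\tilde\beta_j=\tilde\beta_l$. Since $0\in\partial F(\hat b)$, monotonicity of the subgradients of all other terms in $F$ gives

$$\lambda_2\sum_{s\in\{j,l\}}\{f'(\hat\beta_s)-f'(t)\}(\hat\beta_s-t)\le2\nu|\hat\beta_j-\hat\beta_l|.$$

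We may assume $B_G>0$. Replacing $t$ by its nearest point in $[-B_G,B_G]$ does not increase the left side. On that interval $f''\ge(q-1)B_G^{q-2}$ almost everywhere. The left side is therefore at least $\frac12\lambda_2(q-1)B_G^{q-2}(\hat\beta_j-\hat\beta_l)^2$, and (10) follows. $\square$

### 3.3. Proof of Theorem 2

In this subsection constants may depend on $q$. Write $\lambda=\lambda_1=\lambda_2$, and define

$$k_0=\nu^{-2/(5-2q)},\qquad k_1=k_0^{1/(2q-2)}\ge k_0.$$

Then $\lambda=k_0^{q-2}=\nu\sqrt{k_0}$ and $\nu^2\le\lambda^3$. Call a group *large* if it has more than $k_0$ members. We work on the events of Lemmas 2 and 3.

*Step 1: variation within large groups.* Let $G$ be large, of size $k$. Let $\hat\eta_G$ be $\hat\beta_G$ minus its average over $G$. Some $j\in G$ has $|\hat\beta_j|\le C/k$, so (10) gives

$$B_G\le C/k+Ck_0^{-1/2}B_G^{2-q}.$$

Thus $B_G\le C/\min(k,k_1)$. If $k\le k_1$, then (10) and $2q<3$ give

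$$\|\hat\eta_G\|_2^2\le Ck_0^{-1}k^{2q-3}\le Ck_0^{2q-4}=C\lambda^2.$$

If $k>k_1$, then

$$\|\hat\eta_G\|_2^2\le B_G\|\hat\beta\|_1\le C/k_1=Ck_0^{-1}k_1^{2q-3}\le C\lambda^2.$$

We can therefore write $\hat b=b^\circ+\hat d+\hat\eta$, with $\hat d\in V$ and $\hat\eta\in\mathcal E$, for the following nonrandom sets.

- $V$ is the space of displacements that vanish on the noise variables and are constant on each large group. Its dimension is at most $mk_0+1$.
- $\mathcal E$ consists of the vectors $\eta$, with zero intercept, that are supported on the large groups, sum to zero on each, and satisfy $\|\eta\|_2\le C\lambda$ and $\|\eta\|_1\le C$.

For $\eta\in\mathcal E$ we have $\mu^{\mathsf T}\eta=0$ and $\|\eta\|_\Sigma\le C\lambda$.

*Step 2: a second difference.* For the hinge loss,

$$W(\eta):=L_n(b^\circ+\eta)+L_n(b^\circ-\eta)-2L_n(b^\circ)=\frac1n\sum_i\big(|z_i^{\mathsf T}\eta|-|1-z_i^{\mathsf T}\beta^\circ|\big)_+.$$

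Hence, for any $\tau>0$,

$$W(\eta)\le\frac1n\sum_i(|z_i^{\mathsf T}\eta|-\tau)_++\frac1n\sum_i(\tau-|1-z_i^{\mathsf T}\beta^\circ|)_+.\tag{11}$$

The second term has mean at most $C\tau^2$, because $z_i^{\mathsf T}\beta^\circ$ has a bounded density.

For the first term, fix a set $I$ of $s$ observations and signs $\sigma_i$. The variable $\sup_{\mathcal E}\sum_{i\in I}\sigma_iz_i^{\mathsf T}\eta$ is distributed as $\sqrt s\sup_{\mathcal E}g^{\mathsf T}\eta$. By Gaussian concentration, it is at most

$$C\sqrt{s\log p}+C_1s\lambda\sqrt{\log n},$$

except with probability $n^{-3s}$. There are at most $(2n)^s$ choices of $I$ and the signs. So these bounds hold together for all $s\ge1$, with probability tending to one.

Take $\tau=2C_1\lambda\sqrt{\log n}$. The first term of (11) is then at most

$$\frac1n\max_{s\ge0}\big(C\sqrt{s\log p}-s\tau/2\big)\le C\nu^2/\tau\le C\lambda^2.$$

We conclude that $\sup_{\mathcal E}W=O_P(\lambda^2\log n)$.

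*Step 3: the remaining coordinates.* Let $d=(d_0,\delta)\in V$ and $\eta\in\mathcal E$. Since $d/2$ is the midpoint of $d+\eta$ and $-\eta$, convexity gives

$$L_n(b^\circ+d+\eta)-L_n(b^\circ+\eta)\ge2\{L_n(b^\circ+d/2)-L_n(b^\circ)\}-W(\eta).$$

A subgradient of $P_\lambda$ at $\beta^\circ+\eta$ has entries bounded by $C\lambda$. It is constant on each group that is not large, while $\delta$ is constant on each large group. By (2), its inner product with $\delta$ is at most $C\lambda\|d\|$ in absolute value.

Put $r=A\lambda\sqrt{\log n}$ for a constant $A$, and let $K=\{d\in V:\|d\|\le r\}$. Note that $r\to0$. For $d\in V$ with $\|d\|=r$, (8) now gives

$$F(b^\circ+d+\hat\eta)-F(b^\circ+\hat\eta)\ge cr^2-2\Xi(K)-\sup_{\mathcal E}W-C\lambda r.$$

By (9), $E\Xi(K)\le Cr\sqrt{k_0/n}\le Cr\lambda$. For large $A$ and $n$, the right side is therefore positive with probability arbitrarily close to one. In that case convexity forces $\|\hat d\|\le r$. Hence $\|\hat b-b^\circ\|^2=O_P(\lambda^2\log n)$, and (8) proves the theorem. $\square$

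### 3.4. Proof of Theorem 3

Write $\lambda=\nu^{2/3}$ and $v_j=(\beta_j^\circ)^{q-1}$. Define the nonnegative convex function

$$J(\delta)=\lambda\Big\{\frac1q\|\beta^\circ+\delta\|_q^q-\frac1q\|\beta^\circ\|_q^q-v^{\mathsf T}\delta\Big\}.$$

Both $v$ and $\operatorname{sign}(\beta^\circ)$ are bounded, constant on groups, and zero elsewhere. By (2),

$$P_\lambda(\beta^\circ+\delta)-P_\lambda(\beta^\circ)\ge J(\delta)-C\lambda\|\delta\|_\Sigma.$$

For $0<r\le1$, let $K=\{d:\|d\|^2+J(\delta)\le r^2\}$. If $\hat b-b^\circ\notin K$, convexity gives a boundary point $d$ of $K$ with $F(b^\circ+d)\le F(b^\circ)$. By (8), this requires

$$\Xi(K)\ge cr^2-C\lambda r.\tag{12}$$

To bound $E\Xi(K)$, write the vector in (9) as $g=\sqrt\rho\sum_G\xi_G\mathbf 1_G+\zeta$. Here the $\xi_G$ and $\zeta_j$ are independent centered normal variables with variances at most 1. By (2), the symmetry of $\zeta$, and $0\in K$,

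$$E\sup_K|g^{\mathsf T}\delta|\le Cr+2E\sup_K\zeta^{\mathsf T}\delta.\tag{13}$$

The exponents $q$ and $N$ are conjugate. For $s>0$, Young's inequality applied to $(v+s\zeta)^{\mathsf T}(\beta^\circ+\delta)$ gives

$$\lambda s\,\zeta^{\mathsf T}\delta\le J(\delta)+\frac\lambda N\big(\|v+s\zeta\|_N^N-\|v\|_N^N\big)-\lambda s\,\zeta^{\mathsf T}\beta^\circ.\tag{14}$$

Since $N$ is even and $\binom N{2i}(2i-1)!!\le\binom{N/2}iN^i$, we have $E(v_j+s\zeta_j)^N\le(v_j^2+Ns^2)^{N/2}$. Minkowski's inequality and $p^{2/N}\le e$ then give

$$E\|v+s\zeta\|_N^N\le\big(\|v\|_N^2+eNs^2\big)^{N/2}.$$

Also $\|v\|_N^N=\|\beta^\circ\|_q^q\in[c,C]$, because $p^{-1/N}\|\beta^\circ\|_1\le\|\beta^\circ\|_q\le\|\beta^\circ\|_1$.

Take $s=A/(\lambda\sqrt n)$ for a constant $A$, and let $C_A$ denote constants that may also depend on $A$. Then $N^2s^2\le CA^2(\log^4p/n)^{1/3}$ is bounded, so

$$\frac\lambda N\big(E\|v+s\zeta\|_N^N-\|v\|_N^N\big)\le C_A\lambda Ns^2\le C_A\nu^2/\lambda=C_A\lambda^2.$$

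Combining this with (9), (13) and (14), we obtain

$$E\,\Xi(K)\le Cr/\sqrt n+Cr^2/A+C_A\lambda^2.$$

First choose $A$ large, and then take $r=A'\lambda$ with $A'$ large. By Markov's inequality, (12) has arbitrarily small probability. Hence $\|\hat b-b^\circ\|=O_P(\lambda)$, and (8) gives the stated rate.

It remains to prove the selection statement. Lemma 3 excludes the noise variables. By (2), with probability tending to one, the fitted coefficients of every group sum to at least $c$. Then $B_G\ge c/p$, so $B_G^{1-q}\le C$. Now (10) gives

$$\max_{j,l\in G}|\hat\beta_j-\hat\beta_l|\le C\nu^{1/3}(\log p)B_G=o(B_G),$$

because $\log^7p=o(n)$. Every coefficient in $G$ is therefore nonzero. $\square$

## 4. Discussion

On the grouped Gaussian model, and over the stated tuning range, the $L_2$-norm term of the DrSVM does not improve the worst-case exponent of the $L_1$-norm SVM. One isolated relevant variable next to a group of size $\sqrt n$ is enough to show this. An exponent near 1 retains variable selection and grouping, even for groups larger than $n$, and raises the rate exponent from $1/2$ to $2/3$. No mixture of up to $n^{1/4}$ convex $L_q$-norm penalties, with any continuous loss, has a better rate.

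The constants in Theorem 1 are crude, so it says nothing about the small samples simulated by Wang, Zhu and Zou (2006). It is also a bound for the estimators (1), and not a minimax bound. In particular, it does not apply to methods that first cluster and average the variables (Park, Hastie and Tibshirani (2007) and Bühlmann, Rütimann, van de Geer and Zhang (2013)).

Two questions remain open here.

- The first two rows of Table 1 have logarithmic gaps. We do not know the exact logarithmic factors.
- Step 3 of Theorem 1 compares the curvature of the penalty near $1/k$ with its change of slope between $1/k$ and $1/2$. This comparison can fail for penalties with kinks away from zero, and we have not treated nonseparable penalties such as OSCAR (Bondell and Reich (2008)). We do not know whether $2/3$ is the best exponent on $\mathcal G$ among all convex separable penalties chosen in advance.
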